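\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{[\![#1]\!]}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Online Compressive Separation with Priors That Were Never Decoded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online compressive foreground-background separation uses earlier frames as prior information, and its measurement bounds presume that those frames have been reconstructed. We determine what earlier frames are worth when only their measurements exist. Suppose that the current foreground has at most $N$ nonzero entries, and that its $\ell$-th nearest predecessor differs from it in at most $K\ell$ entries for every $\ell<N/K$. We give a nonadaptive random sensing design and a polynomial-time decoder that recover it exactly from $O(K\log(2N/K))$ noiseless real measurements per frame. The guarantee holds with high probability for each sequence fixed in advance, provided that $K$ is at least logarithmic in the number of stored frames. No predecessor has to be decoded. We prove that this rate is optimal among nonadaptive frame-by-frame linear schemes. Dense Gaussian matrices need at least $\sqrt{KN/2}-K$ rows, and a fixed matrix needs $N$. For approximately sparse data with a known tolerance, we obtain logarithmic error amplification at a rate that is optimal up to doubly logarithmic factors. A background in a known incoherent subspace adds its dimension, times a logarithm, to these rates. Consequently, most frames can be recovered at a rate set by the average amount of change, without key frames or feedback.
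\end{abstract}

\begin{IEEEkeywords}
Prior information, recursive compressed sensing, measurement bounds, error propagation, robust PCA.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{obust} principal component analysis \cite{rpca} models a video as a sparse foreground plus a low-rank background. The CORPCA method of Luong \emph{et al.} \cite{corpca} performs this separation online from compressive measurements, with the last $J$ reconstructed foregrounds as priors. Its measurement bound depends on a weighted average of the numbers of entries in which the current foreground differs from these priors.

That bound describes one step of a recursion and takes the priors as given. If one frame changes too much to be recovered, the next frame inherits a wrong prior, and the bound no longer promises recovery at the same rate. The natural remedy is to choose the rate for the worst frame.

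\textbf{Problem}. At time $t$ we observe
\begin{equation}\label{model}
y_t=\Phi_t(x_t+v_t),\qquad \Phi_t\in\R^{m\times n},
\end{equation}
where $x_t$ is the foreground and $v_t$ is the background. The matrices do not depend on the data, and every frame receives the same number $m$ of measurements. We assume nothing about the success of earlier reconstructions. We ask how large $m$ must be to recover $x_t$ at time $t$, in terms of its distances to the earlier foregrounds.

\textbf{Related Works}. Sparse recovery with available side information is analyzed in \cite{modcs,mota,ramsi}. The recursive methods reviewed in \cite{review} start from an accurately recovered first frame. Their time-invariant error bounds \cite{zhan} restrict the change at every step and need more measurements than the support size of a frame. Adaptive-rate methods \cite{motarate,warnell} adjust the number of measurements as the sequence evolves. Online codes for analog signals \cite{ss} use an encoder that mixes inputs from different times, which \eqref{model} does not allow.

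The closest measurement model is distributed compressive sensing \cite{dcs}. There, sensors pool their measurements to learn a common component, which may be dense, and each sensor has enough measurements for its own sparse innovation. In our setting the differences between frames occur at all scales, the useful frames are not identified in advance, and most of them may be unrecoverable. Pooling over an unknown Hamming neighborhood also appears in collaborative filtering \cite{alon}, with adaptive probes and an error proportional to the diameter of the neighborhood.

Several of our tools are known. Subsampling at geometric rates is standard in data streams \cite{iw,fis}, where an analogous logarithmic overhead is necessary for samplers \cite{knp}. Our distance test adapts the tail estimator of \cite{ns}, and our background estimate uses volume sampling \cite{dw}. The use of Gaussian channel capacity in a sparse recovery lower bound follows \cite{pw}.

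\textbf{Contributions}. We show that the problem is governed by one number, $K_t$ in \eqref{index}. It is at most $K$ if the $\ell$-th nearest prior is within $K\ell$ entries of $x_t$ whenever $K\ell$ is below the sparsity of $x_t$. Table~\ref{tab} summarizes the results for exact recovery. The logarithm in the last row is necessary even with infinite precision, although $2K$ measurements suffice for a $K$-sparse difference from a known prior.

Our decoder assembles the current frame from masked pieces of increasingly near priors. A second version handles approximate sparsity by canceling earlier errors in the measurement domain. Its rate is optimal up to doubly logarithmic factors under the restrictions on $K$ and the background in Table~\ref{tab}. Our upper bounds use designed random masks, apply to sequences chosen independently of the matrices, and take the background subspace as known and incoherent.

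\begin{table}[t]
\caption{Measurements per frame for exact recovery of $N$-sparse frames with $K_t\le K$ (no background, $N\ge2K$, constant success probability, $K\ge\log 2J$)}
\label{tab}\centering
\begin{tabular}{ll}\hline
Sensing matrices & Measurements\\\hline
One fixed matrix & at least $N$\\
Dense Gaussian, or deterministic & at least $\sqrt{KN/2}-K$\\
Best nonadaptive random design & $\Theta(K\log(N/K))$\\\hline
\end{tabular}
\end{table}

Sec.~\ref{sec:alg} gives the formulation and the algorithm. Sec.~\ref{sec:main} proves the upper and lower bounds, and Sec.~\ref{sec:video} derives consequences for video. Supporting facts are in the Appendix.

\section{Problem Formulation and Algorithm}\label{sec:alg}
\subsection{Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm, $a_S$ for the vector $a$ with its entries outside $S$ set to zero, and $\Phi[S]$ for the columns of $\Phi$ indexed by $S$. The letters $c,C$ denote positive absolute constants. Given a tolerance $\nu\ge0$, define
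\[
\sigma_k(a)=\min_{\|a'\|_0\le k}\|a-a'\|,\quad
d(a)=\min\{k:\sigma_k(a)\le\nu\}.
\]
For $\nu=0$ we have $d(a)=\|a\|_0$. A positive $\nu$ allows small dense perturbations of the frames.

The decoder stores the measurements of frame $t$ and of its $J\ge1$ predecessors, or of all its predecessors if $t\le J$. Put $s_0=d(x_t)$ and $s_\ell=d(x_t-x_{t-\ell})$ for each stored predecessor. Let $s_{(1)}\le s_{(2)}\le\cdots$ be the numbers $s_1,s_2,\dots$ in increasing order, continued by $+\infty$. Define
\begin{equation}\label{index}
K_t=\max_{\ell\ge1}\frac{\min\{s_0,s_{(\ell)}\}}{\ell}.
\end{equation}
Thus $K_t\le K$ if and only if $s_{(\ell)}\le K\ell$ for all $\ell<s_0/K$. The remaining priors are arbitrary.

We want to recover every frame with $s_0\le N$ and $K_t\le K$. Since $K_t\ge s_0/(J+1)$, we assume throughout that the integers $K,N$ satisfy
\[
1\le K\le N\le\min\{n,K(J+1)\}.
\]
For a failure probability $0<p\le1/2$, put
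\[
h=\lceil\log_2(2N/K)\rceil,\qquad \lambda=\log(2J/p).
\]

The backgrounds are arbitrary vectors in the range of a known matrix $B\in\R^{n\times r}$ with orthonormal columns. We assume that its rows $B_i$ satisfy
\begin{equation}\label{incoh}
\sum_{i\in S}\|B_i\|^2\le\frac1{10}\quad\text{whenever }|S|\le2N.
\end{equation}
Under the usual incoherence condition $\|B_i\|^2\le\mu r/n$, this holds for $N\le n/(20\mu r)$. For $r=0$ it is vacuous and $N=n$ is allowed.

\subsection{The Mosaic Algorithm}
Set $k=5400K+\lceil C\lambda\rceil$. We use ordinary sensing matrices $\Psi,\Psi_0,\dots,\Psi_{h-1}$ for $k$-sparse vectors, and write $\Delta$ for the corresponding decoder (Proposition~\ref{cs}). In the \emph{exact design} they are Vandermonde matrices and we set $b=0$. In the \emph{stable design} they are independent Gaussian matrices and $b=1+\lceil2\log h\rceil$.

\textbf{Sensing}. The matrix $\Phi_u$ has four groups of rows. All the random draws are independent.
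\begin{enumerate}
\item \emph{Background rows} read $\lceil C\lambda\rceil$ sets of $r$ pixels, drawn as in Proposition~\ref{bg}.
\item \emph{Test rows} are the same for all frames. For each level $1\le j\le h$ there are $\lceil C\lambda\rceil$ of them, drawn as in Proposition~\ref{test} with $\kappa=K2^j$.
\item \emph{Mask rows}. For $0\le j<h$, the mask $S_{u,j}$ contains each pixel independently with probability $2^{-j}$. We apply $\Psi_j$ to the frame restricted to $S_{u,j}$.
\item \emph{Cell rows}. Each pixel has a uniform label in $\{0,1\}^h$, the same for all frames. A string of length $j$ defines the \emph{cell} of pixels whose labels begin with it. A cell $P$ of depth $j$ splits into two children $P0$ and $P1$. For $0\le j<h$, frame $u$ \emph{chooses} $b$ independent uniform strings of length $j$. We apply both $\Psi$ and $\Psi_j$ to the frame restricted to each chosen cell.
\end{enumerate}

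\medskip\noindent\textbf{Algorithm 1} (decoding frame $t$).
\begin{enumerate}
\item \emph{Remove the background.} For each stored frame compute $\hat v_u$ by Proposition~\ref{bg}, and subtract $\Phi_u\hat v_u$ from $y_u$. Below, $x_u$ stands for $x_u+v_u-\hat v_u$, and $\nu$ stands for $(1+38\sqrt r)\nu$.

\item \emph{Select priors.} A stored frame or the zero vector, denoted $z$, is \emph{$j$-near} if
\[
|\langle\phi,x_t-z\rangle|\le\nu/\sqrt{K2^j}
\]
for at least $7/10$ of the test rows $\phi$ of level $j$. Let $H$ be the least $j\ge1$ for which $0$ is $j$-near. Put $U_0=\{t\}$. For $1\le j<H$, let $U_j$ index the first $2^j$ frames that are $j$-near. Stop if this is impossible.

A cell $P$ of depth $j<H$ is \emph{covered} if some $u\in U_j$ chose it; let $u(P)$ be the first such $u$. Cells of depth $H$ are uncovered. A cell is \emph{linked} if it and both its children are covered.

\item \emph{Assemble.} Set $z_H=0$. For $j=H-1,\dots,0$, do the following.

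(a) For every $u\in U_j$ compute
\begin{equation}\label{patch}
z_{j+1}+\Delta\big(\Psi_j(x_u-z_{j+1})_S\big)
\end{equation}
with $S=S_{u,j}$. Form $z'_j$ by giving each pixel its value in \eqref{patch} for the first $u$ whose mask contains it. A pixel in no mask keeps its value in $z_{j+1}$.

(b) Define $z_j$ on each cell $P$ of depth $j$. If $P$ is uncovered, use $z'_j$. If it is covered but not linked, use \eqref{patch} with $u=u(P)$ and $S=P$. If it is linked, use $z_{j+1}+\Delta(Y_P)$, where
\begin{align}
Y_P={}&\Psi(x_{u(P)})_P-\Psi(x_{u(P0)})_{P0}\nonumber\\
&-\Psi(x_{u(P1)})_{P1}.\label{link}
\end{align}

\item \emph{Output} $\hat x_t=z_0$ and $\hat v_t$.
\end{enumerate}

By linearity, every argument of $\Delta$ can be computed from the stored measurements. In the exact design no cell is covered, so $z_j=z'_j$. The idea is that a mask of density $2^{-j}$ sees only $O(K)$ of the entries in which a prior at distance $K2^j$ differs from $x_t$, while $2^j$ such masks cover most of the frame. In the stable design, \eqref{link} involves no estimated quantity, so a linked cell does not amplify earlier errors.

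\section{Performance Guarantees}\label{sec:main}
\subsection{Sufficient Numbers of Measurements}
\begin{theorem}\label{upper}
Assume \eqref{incoh}. Fix, independently of the matrices, a sequence and a time $t$ with $s_0\le N$ and $K_t\le K$.
\begin{enumerate}
\item If $\nu=0$, the exact design has
\begin{equation}\label{mexact}
m\le C(K+\lambda)h+Cr\lambda,
\end{equation}
and $(\hat x_t,\hat v_t)=(x_t,v_t)$ with probability at least $1-p$.
\item For any $\nu\ge0$ known to the decoder, the stable design has
\begin{equation}\label{mstable}
m\le C(K+\lambda)h\log(2h)\log\frac{en}{K}+Cr\lambda,
\end{equation}
and there is an event $\mathcal E$ of probability at least $1-p$ such that
\[
\E\big[1_{\mathcal E}(\|\hat x_t-x_t\|^2+\|\hat v_t-v_t\|^2)\big]\le C(r+1)h^2\nu^2.
\]
\end{enumerate}
The decoder uses $\mathrm{poly}(n,J,\lambda)$ real arithmetic operations and, in the second case, $O(J)$ basis pursuit programs.
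\end{theorem}

\begin{proof}
The row counts and the running time follow from the construction. Since $2^h\le4(J+1)$, each union bound below is over at most $CJ^2$ events. Each of these events has probability at most $e^{-C'\lambda}$, where $C'$ can be made arbitrarily large by the choice of constants in the design. The total failure probability is therefore at most $p$.

\subsubsection{Background and selection}
Frame $t$ and all priors with $s_\ell\le N$ satisfy $\sigma_{2N}(x_u)\le2\nu$. By Proposition~\ref{bg}, we may assume that $\|\hat v_u-v_u\|\le19\sqrt r\,\nu$ for all of them. The replacements in Step 1 then increase neither $s_0$ nor any $\min\{s_0,s_\ell\}$, so they do not increase $K_t$. We condition on the background rows. It remains to treat the case $r=0$.

By Proposition~\ref{test} and Hoeffding's inequality, we may assume for all tested $z$ and $j$ that
\begin{align*}
\sigma_{K2^j}(x_t-z)\le\nu&\ \Longrightarrow\ z\text{ is $j$-near}\\
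&\ \Longrightarrow\ \sigma_{D2^j}(x_t-z)\le\nu_1,
\end{align*}
where $D=100K$ and $\nu_1=20\nu$. Condition on such test rows. Then $H$ exists because $s_0\le K2^h$. For $1\le j<H$ we have $s_0>K2^j$, hence $s_{(2^j)}\le K2^j$, and so $U_j$ exists. The sets $U_j$ are now fixed. For $u\in U_j$ write
\[
x_u-x_t=a_{u,j}+g_{u,j},\quad\|a_{u,j}\|_0\le D2^j,\quad\|g_{u,j}\|\le\nu_1.
\]
Likewise, $-x_t=a_H+g_H$ with $\|a_H\|_0\le D2^H$ and $\|g_H\|\le\nu_1$.

\subsubsection{The true mosaics}
We define the vectors $w_j$ that the $z_j$ estimate. Put $w_H=0$. At each pixel, let $w'_j$ agree with $x_u$ for the first $u\in U_j$ whose mask contains the pixel, and with $w_{j+1}$ if there is none. Let $w_j$ agree with $x_{u(P)}$ on each covered cell $P$ of depth $j$, and with $w'_j$ elsewhere. Then $w_0=x_t$. Applying the same copying rule to the $a$'s and the $g$'s gives
\[
w_j-x_t=a_j+g_j.
\]

Condition on the chosen strings. Let $\mu_j$ be the maximum of $\E\|(a_j)_P\|_0$ over the cells $P$ of depth $j$. A pixel lies in $P$ with probability $2^{-j}$. Hence $\mu_H\le D$, and the expectation is at most $D$ for a covered cell.

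On an uncovered cell, pixels copied through a mask contribute at most $2^j\cdot2^{-j}\cdot2^{-j}\cdot D2^j=D$. A pixel escapes all the masks with probability $(1-2^{-j})^{2^j}\le1/e$, independently of its label and of $a_{j+1}$. Thus $\mu_j\le D+(2/e)\mu_{j+1}$, and induction gives $\mu_j\le4D$.

Let $S=S_{u,j}$ with $u\in U_j$, or let $S$ be a covered cell of depth $j$ with $u=u(S)$. In both cases the expectation of $\|(a_{u,j}-a_{j+1})_S\|_0$ is at most $D+8D$. This count is a sum of independent indicators, because each depends only on the label and the mask memberships of one pixel. Since $k\ge6\cdot9D$, the Chernoff bound shows that
\begin{equation}\label{load}
\|(a_{u,j}-a_{j+1})_S\|_0\le k
\end{equation}
except with probability $2^{-k}$.

\subsubsection{Exact recovery}
If $\nu=0$, all the $g$'s vanish. Suppose that \eqref{load} always holds and that $z_{j+1}=w_{j+1}$. Every vector decoded in \eqref{patch} is then $k$-sparse, so $z_j=w_j$. By induction $z_0=x_t$, which proves the first claim.

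\subsubsection{Stable recovery}
Write $\rms{f}=(\E\|f\|^2)^{1/2}$ for a random vector $f$. The covered cells contribute at most $\nu_1^2$ to $\rms{g_j}^2$, and so do the masks. Therefore $\rms{g_j}^2\le2\nu_1^2+\rms{g_{j+1}}^2/e$, which gives
\begin{equation}\label{tails}
\rms{g_j}\le2\nu_1.
\end{equation}

Put $f_j=z_j-w_j$ and $f'_j=z'_j-w'_j$. Each decoded vector is the sum of the vector in \eqref{load} and a remainder. The remainder is $(g_{u,j}-g_{j+1}-f_{j+1})_S$ in \eqref{patch}, and $(g_j-g_{j+1})_P$ in \eqref{link}.

Let $C_0\ge1$ be the constant in Proposition~\ref{cs}. Consider a modified run in which any output of $\Delta$ with error greater than $C_0$ times the norm of the remainder is replaced by the true vector. In this run, $z_{j+1}$ depends only on $\Psi$, the labels, and the draws at levels above $j$. The vector in \eqref{patch} is thus independent of $\Psi_j$. The vector measured in \eqref{link} is $(w_j-w_{j+1})_P$, which is independent of $\Psi$. By \eqref{load} and Proposition~\ref{cs}, a given call needs a replacement with probability at most $2^{-k}+5e^{-ck}$. We include in $\mathcal E$ the event that no replacement occurs. On this event the two runs coincide, so it suffices to bound the error of the modified run.

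Let $\alpha_j=\rms{f_j}$. The masks of level $j$ are independent of $g_{j+1}$ and $f_{j+1}$. Hence
\[
\rms{f'_j}^2\le\alpha_{j+1}^2+C_0^2\sum_{u\in U_j}2^{-j}\rms{g_{u,j}-g_{j+1}-f_{j+1}}^2,
\]
and so $\rms{f'_j}\le C(\alpha_{j+1}+\nu)$.

Put $\delta_P=C_0\|(g_j-g_{j+1})_P\|$. On a cell of depth $j$,
\begin{equation}\label{cases}
\|(f_j)_P\|\le
\begin{cases}
\|(f_{j+1})_P\|+\delta_P,&P\text{ linked},\\
C_0\|(f_{j+1})_P\|+\delta_P,&P\text{ covered},\\
\|(f'_j)_P\|,&P\text{ uncovered}.
\end{cases}
\end{equation}
Let $R_j$ be the union of the cells of depth $j$ that are uncovered or have an uncovered sibling, and let $\beta_j=\rms{(f_j)_{R_j}}$. We have $\beta_0=\beta_H=\alpha_H=0$.

For $1\le j<H$, a given cell is uncovered with probability $(1-2^{-j})^{b2^j}\le h^{-2}$, so it belongs to $R_j$ with probability at most $2h^{-2}$. This event depends only on the strings chosen at level $j$. It is independent of the labels, $f_{j+1}$ and $f'_j$. Minkowski's inequality, \eqref{tails} and \eqref{cases} now give
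\[
\beta_j\le\frac{\sqrt2}{h}\big(C_0\alpha_{j+1}+\rms{f'_j}\big)+C\nu\le\frac Ch\alpha_{j+1}+C\nu.
\]
A cell outside $R_j$ is covered. It is either linked or contained in $R_{j+1}$. Using \eqref{cases} again,
\[
\alpha_j\le\beta_j+\alpha_{j+1}+C_0\beta_{j+1}+C\nu.
\]
For $\bar\alpha_j=\max_{j\le i\le H}\alpha_i$, these bounds imply $\bar\alpha_j\le(1+C/h)\bar\alpha_{j+1}+C\nu$. There are at most $h$ levels, so $\alpha_0\le Ch\nu$. Restoring the tolerance and the background error from Step 1 proves the second claim.
\end{proof}

\subsection{Necessary Numbers of Measurements}
Here $r=0$. A \emph{scheme} consists of random matrices $\Phi_1,\Phi_2,\dots$ with $m$ rows and any joint distribution, drawn independently of the frames, together with a decoder. At time $t$ the decoder may use all matrices and measurements up to that time, with unlimited computation.

\begin{theorem}\label{lower}
Let $N\ge2K$. Suppose that a scheme succeeds with probability at least $1/2$ for every sequence and every $t$ with $s_0\le N$ and $K_t\le K$.
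\begin{enumerate}
\item If $\nu=0$ and success means $\hat x_t=x_t$, then
\begin{equation}\label{lbexact}
m\ge\frac K{24}\lfloor\log_2(N/K)\rfloor.
\end{equation}
If the matrices are deterministic, or each has i.i.d.\ Gaussian entries, then $m\ge\sqrt{KN/2}-K$. If they are all equal, then $m\ge N$.
\item If $\nu>0$, $n/K\ge C$, and success means $\|\hat x_t-x_t\|\le\Gamma\nu$ with $\Gamma\ge2$, then
\begin{equation}\label{lbstable}
m\ge\frac{cKh\log(n/K)}{\log\Gamma\,\log\log(n/K)}.
\end{equation}
\end{enumerate}
\end{theorem}

For $r=0$ and $K\ge\lambda$, the bounds \eqref{mexact} and \eqref{lbexact} agree up to a constant. Taking $p=1/4$ and applying Markov's inequality in Theorem~\ref{upper} gives $\Gamma=O(h)$. At this accuracy, \eqref{mstable} and \eqref{lbstable} differ by a factor $O((\log\log(n/K))^3)$.

\begin{proof}
We use random sequences drawn independently of the matrices. The success guarantee can be averaged over them. Revealing additional variables to the decoder can only help it.

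\setcounter{subsubsection}{0}
\subsubsection{A rank condition}
Let $L$ be an integer with $2KL\le N$, and let $t\ge L$. Take sets $A,S_0,\dots,S_{L-1}$ with $|A|=KL$ and $|S_\ell|=K\ell$. Put
\begin{equation}\label{hard}
x_{t-\ell}=a+\eta_\ell\qquad(0\le\ell<L),
\end{equation}
where $a$ and the $\eta_\ell$ are independent standard Gaussian vectors on $A$ and $S_\ell$. All earlier frames are zero. Then $x_t=a$, $s_0\le N$ and $K_t\le K$. Define
\[
Q=\sum_{\ell<L}\big(\rank\Phi_{t-\ell}[A\cup S_\ell]-\rank\Phi_{t-\ell}[S_\ell]\big).
\]
For $a'$ supported on $A$, the conditions that $\Phi_{t-\ell}a'$ lie in the range of $\Phi_{t-\ell}[S_\ell]$ for all $\ell$ amount to at most $Q$ linear equations. If $Q<KL$, they have a nonzero solution. The linear map from $(a,\eta_1,\dots,\eta_{L-1})$ to the measurements then has a kernel vector whose first component is nonzero. Given the sets, matrices and measurements, $a$ is Gaussian with nonzero covariance, and exact recovery has probability zero. Consequently,
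\begin{equation}\label{rankcond}
\Pr(Q\ge KL)\ge1/2.
\end{equation}

\subsubsection{Summing over scales}
Let $L_0=\lfloor N/K\rfloor$, and draw $t$ uniformly from $\{L_0+1,\dots,2L_0\}$. Let $\rho(i)$ be the expected rank of a uniform set of $i$ columns of $\Phi_u$, where $u$ is uniform on $\{1,\dots,2L_0\}$. Put $\gamma(i)=\rho(i+1)-\rho(i)$. This is the probability that a further random column lies outside the span of $i$ random columns. Hence $\gamma$ is nonnegative and nonincreasing, and $\sum_i\gamma(i)\le m$. For each $\ell<L_0$, the corresponding increment for $\Phi_{t-\ell}$ is at most $2\gamma(i)$.

Draw $A$ uniformly, and draw each $S_\ell$ uniformly from its complement. Both $S_\ell$ and $A\cup S_\ell$ are then uniform sets. By \eqref{rankcond},
\begin{align*}
\frac{KL}2\le\E Q&\le2\sum_{\ell<L}\ \sum_{K\ell\le i<K\ell+KL}\gamma(i)\\
&\le2\sum_{i<2KL}(1+i/K)\gamma(i).
\end{align*}
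Divide by $2L$ and sum over the $\lfloor\log_2(N/K)\rfloor$ powers of two with $2KL\le N$. The total coefficient of $\gamma(i)$ is at most
\[
\frac{2(1+i/K)}{\max\{1,i/(2K)\}}\le6.
\]
Thus $(K/4)\lfloor\log_2(N/K)\rfloor\le6m$, which is \eqref{lbexact}.

\subsubsection{Restricted designs}
For Gaussian matrices, $\rank\Phi_{t-\ell}[S_\ell]=\min\{m,K\ell\}$ almost surely. For deterministic matrices, choose $S_\ell$ to maximize this rank. In both cases,
\[
Q\le\sum_{\ell\ge0}\max\{m-K\ell,0\}\le m+\frac{m^2}{2K}.
\]
The largest admissible $L$ has $KL\ge N/4$, so \eqref{rankcond} gives $(m+K)^2\ge KN/2$.

If all matrices are equal, let $t=J+1$ and $x_1=\dots=x_t=a$, with $a$ Gaussian on $N$ coordinates. Then $K_t\le K$, and only $m$ linear forms of $a$ are observed. Hence $m\ge N$.

\subsubsection{Information needed for stable recovery}
Scale so that $\nu=1$, and put $\Lambda=\log(n/K)$. Keep $t$ and $\gamma$ as above. Let $L$ be a power of two with $L\le\min\{N/K,\sqrt{n/K}\}$. The number of such $L$ lies between $h/4$ and $C\Lambda$.

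Put $s=KL$, and fix $s$ disjoint blocks of $M=\lfloor n/s\rfloor$ pixels. Independently in each block, let $a$ have one nonzero entry $\pm\theta$ with uniform position and sign, where $\theta=4\Gamma/\sqrt s$. Set
\[
x_{t-\ell}=a+\tau\eta_\ell+g_\ell\qquad(0\le\ell<L),
\]
with all earlier frames zero. Here $\eta_\ell$ is standard Gaussian on a uniform set $S_\ell$ of size $K\ell$, and $g_\ell\sim\mathcal N(0,I/(16n))$. All are independent, and $\tau$ will tend to infinity. Also draw uniform supersets $S'_\ell\supseteq S_\ell$ of size $s'=\lceil\Lambda^2\rceil s<n$. Let $\Theta$ collect $t$, the matrices and the sets $S_\ell,S'_\ell$. It is independent of $a$.

With probability at least $1-ne^{-n/2}$, all $\|g_\ell\|\le1/2$, and then $s_0\le N$ and $K_t\le K$. Thus $\|\hat x_t-a\|\le2\Gamma$ with probability at least $1/3$. Round each block of $\hat x_t$ to the nearest of its $2M$ possible values. A wrongly rounded block has squared error at least $\theta^2/2$, so on this event at most $s/2$ blocks are wrong. The average probability of a correct block is therefore at least $1/6$. By Fano's inequality and the independence of the blocks,
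\begin{equation}\label{fano}
I(a;y_1,\dots,y_t\mid\Theta)\ge s\Big(\frac{\log2M}{6}-\log2\Big)\ge cKL\Lambda.
\end{equation}

\subsubsection{Information supplied by one prior}
The measurements of different frames are independent given $a$ and $\Theta$. The left side of \eqref{fano} is thus at most $\sum_{\ell<L}I(a;y_{t-\ell}\mid\Theta)$.

Fix $\ell$. Let $V$ be the row space of $\Phi_{t-\ell}$, and let $V_1\supseteq V_2$ be its subspaces of vectors that vanish on $S_\ell$ and $S'_\ell$, respectively. Observing $y_{t-\ell}$ is equivalent to observing the projections of $x_{t-\ell}$ onto the orthogonal subspaces $V\ominus V_1$, $V_1\ominus V_2$ and $V_2$. Only the first involves $\eta_\ell$, and $g_\ell$ is isotropic. The three projections are therefore independent given $a$ and $\Theta$, and we may bound their information separately.

On $V\ominus V_1$, the projection of $\eta_\ell$ has nonsingular covariance. The information tends to zero as $\tau\to\infty$. This remains true after averaging over $\Theta$, since the information is bounded by the entropy of $a$.

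For $V_1\ominus V_2$, we use $\E aa^{\mathrm T}\preceq(\theta^2/M)I$ and $16n\theta^2/M\le512\Gamma^2$. The Gaussian channel bound gives at most $C\log\Gamma$ per dimension. The dimension is $\rank\Phi_{t-\ell}[S'_\ell]-\rank\Phi_{t-\ell}[S_\ell]$, whose expectation is at most $2\sum_{K\ell\le i<s'}\gamma(i)$.

The projection onto $V_2$ involves only those pixels whose columns lie outside the span of $\Phi_{t-\ell}[S'_\ell]$. Their expected number is at most $2n\gamma(s')\le2nm/s'$. Each entry of $a$ has entropy at most $M^{-1}\log(2eM)$. This projection therefore contributes at most
\[
\frac{2nm\log(2eM)}{s'M}\le\frac{Cm}{\Lambda}.
\]

Combining these bounds with \eqref{fano} and dividing by $L$ yields
\[
cK\Lambda\le C\log\Gamma\sum_{i<\lceil\Lambda^2\rceil KL}\!\!\gamma(i)\min\Big\{1,\frac{1+i/K}{L}\Big\}+\frac{Cm}\Lambda.
\]
Now sum over $L$. For fixed $i$, the minima for $L\ge1+i/K$ sum to at most $2$. Every other contributing $L$ lies between $\max\{1,i/(\lceil\Lambda^2\rceil K)\}$ and $1+i/K$, an interval with $O(\log\Lambda)$ powers of two. Hence $cK\Lambda h\le Cm\log\Gamma\log\Lambda$, which is \eqref{lbstable}.
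\end{proof}

\subsection{Individual Distance Profiles}
The quantity $K_t$ also describes each profile of distances separately. The factor $h$ disappears if the profile is known before sensing begins.

\begin{proposition}\label{profile}
Let $r=\nu=0$. Fix $t>J$ and integer upper bounds $s_0,\dots,s_J\in[1,n]$ on the sparsity of $x_t$ and its distances to the priors. Let $K_*$ be given by \eqref{index} for these bounds. Consider schemes designed for this time and these bounds that recover $x_t$ with probability at least $1-p$ on each sequence obeying them. Their least $m$ satisfies
\[
K_*\le m\le C(K_*+\lambda).
\]
\end{proposition}
\begin{proof}
Let $\ell\le J+1$ attain the maximum in \eqref{index}. Make $x_t$ and the $\ell-1$ priors with the smallest bounds equal to one Gaussian vector on $\min\{s_0,s_{(\ell)}\}=\ell K_*$ coordinates. Make all other frames zero. The bounds hold, and only $\ell m$ measurements depend on this vector. Hence $m\ge K_*$.

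Conversely, let $K=\lceil K_*\rceil$, and let $H$ be the largest integer with $2^H-2<s_0/K$. Rank the priors by their bounds, giving frame $t$ rank zero. For $j<H$, let $U_j$ contain the ranks $2^j-1,\dots,2^{j+1}-2$. These frames are within $2K2^j$ entries of $x_t$, and $s_0\le2K2^H$. The proof of exact recovery applies with $D=2K$. The sets $U_j$ are disjoint, so each frame needs only one mask and no test rows.
\end{proof}

\section{Consequences for Video Foreground-Background Separation}\label{sec:video}
\subsubsection{Average change}
A burst raises $K_t$ for only a limited number of frames.

\begin{corollary}\label{avg}
Let $\nu=0$ and $x_0=0$, and let $x_1,\dots,x_T$ be $N$-sparse. Let $F$ be the number of $t\le T$ with $K_t>K$. Then
\[
F\le\frac1K\sum_{t\le T}\|x_t-x_{t-1}\|_0.
\]
If $J\ge T-1$, then also
\[
F\le\frac{8h}K\sum_{t\le T}\ \min_{0\le u<t}\|x_t-x_u\|_0.
\]
For a sequence fixed in advance and under \eqref{incoh}, the exact design fails to separate at most $F+pT$ frames in expectation.
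\end{corollary}
\begin{proof}
Suppose that the changes in every interval $(t-\ell,t]$, $1\le\ell\le t$, sum to at most $K\ell$. Then $s_0\le K\min\{t,J+1\}$ and $s_{(\ell)}\le K\ell$ for $\ell<s_0/K$, so $K_t\le K$. Each exceptional $t$ therefore ends an interval with average change above $K$. Select such an interval for the last exceptional time, and repeat to its left. The selected intervals are disjoint and cover all exceptional times. This proves the first bound.

Let $W$ be the sum in the second bound. It is the Hamming length of a tree spanning $x_0,\dots,x_T$. An exceptional $t$ has an $\ell$ with $\min\{s_0,s_{(\ell)}\}>K\ell$. Assign $t$ to the level $j<h$ with $2^j\le\ell<2^{j+1}$.

Among the frames of level $j$, choose a maximal family with mutual distances above $K2^j/2$. Its members are also farther than this from $0$. A closed walk around the tree has length $2W$, so the family has at most $4W/(K2^j)$ members. The balls of radius $K2^j/2$ around them cover the level. Each ball contains at most $2^{j+1}$ frames of the level, because the latest has all the others within distance $K2^j$. Each level thus has at most $8W/K$ frames. The last claim follows from Theorem~\ref{upper}.
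\end{proof}

If consecutive frames differ in $\bar s$ entries on average, the choice $K\ge\bar s/\varepsilon$ loses an expected fraction of at most $\varepsilon+p$ of the frames, wherever the bursts occur. The second bound gives the same conclusion for the average distance to the \emph{best} prior, with $K$ larger by a factor $8h$.

\subsubsection{Scene cuts and unknown static backgrounds}
Take $r=\nu=0$ and $N=n\le K(J+1)$, and let $x_t$ be the whole frame. Suppose that at most $K$ pixels change per frame after the start of the sequence or after a cut. Then $K_t\le K$ once $\lceil n/K\rceil$ frames of the scene have arrived. No training frame is needed. If a stored scene returns, its earlier frames count toward $K_t$ immediately.

\subsubsection{Unrecoverable priors}
In the sequence \eqref{hard}, prior $\ell$ has $K\ell$ private Gaussian parameters that only $m$ measurements see. No decoder can recover it if $K\ell>m$. For $r=0$, $K\ge\lambda$ and the exact design, this applies to all but $O(\log(2N/K))$ of the priors in \eqref{hard}, of which there can be about $N/(2K)$. Algorithm 1 nevertheless uses them to recover $x_t$.

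\section{Conclusion}
Earlier frames can serve as prior information without being reconstructed. For nonadaptive frame-by-frame sensing of a fixed sequence, with $K\ge\lambda$ and no background, exact recovery of the frames with $K_t\le K$ costs $\Theta(K\log(2N/K))$ measurements per frame. Recovery with logarithmic error amplification costs a further factor $\log(en/K)$, up to doubly logarithmic terms. Neither a fixed matrix nor dense Gaussian matrices can attain the exact rate when $N/K$ is large. We have not optimized constants or run experiments. Noise added after measurement, and learning the background subspace, are not covered by these results.

\section{Appendix}
\subsection{Standard Sparse Recovery}
\begin{proposition}\label{cs}
Let $k\ge K$.
\begin{enumerate}
\item For the $2k\times n$ Vandermonde matrix with nodes $1,\dots,n$, Prony's method recovers every $k$-sparse real vector in polynomially many arithmetic operations.
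\item \cite{woj}, \cite[Sec.~11.4]{fr} Let $\Psi$ be Gaussian with $m_0=\lceil Ck\log(en/K)\rceil\le cn$ rows, and let $\Delta(y)$ minimize $\|z\|_1$ subject to $\Psi z=y$. For every fixed $a$, with probability at least $1-5e^{-ck}$,
\[
\|\Delta(\Psi a)-a\|\le C_0\sigma_k(a),
\]
where $C_0\ge1$ is absolute.
\end{enumerate}
\end{proposition}
If $m_0>cn$, we use the identity matrix, which has $O(m_0)$ rows and zero error.

\subsection{Testing the Distance to a Prior}
\begin{proposition}\label{test}
Let $\kappa\ge1$ be an integer. Let $\phi_i=\xi_i\zeta_i$, where the $\xi_i$ are Bernoulli with mean $1/(10\kappa)$, the $\zeta_i$ are standard Gaussian, and all are independent. For fixed $a$, put $q=\Pr(|\langle\phi,a\rangle|\le\nu/\sqrt\kappa)$. If $\sigma_\kappa(a)\le\nu$, then $q\ge4/5$. If $\sigma_{100\kappa}(a)>20\nu$, then $q\le3/5$.
\end{proposition}
\begin{proof}
In the first case, $\phi$ misses the $\kappa$ largest entries with probability at least $9/10$. The contribution of the other entries has second moment at most $\nu^2/(10\kappa)$. Markov's inequality completes this case.

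In the second case, put $\theta=2\nu/\sqrt\kappa$ and $\omega_i=\min\{1,a_i^2/\theta^2\}$. If $\nu=0$, take $\omega_i=1_{\{a_i\ne0\}}$. If $\sum_i\omega_i\le100\kappa$, deleting the entries of magnitude above $\theta$ would give $\sigma_{100\kappa}(a)\le20\nu$. Hence $X=\sum_i\xi_i\omega_i$ has mean above $10$. Its variance is at most its mean, so $\Pr(X<1)\le10/81$. Given the $\xi_i$ with $X\ge1$, the inner product is a nondegenerate Gaussian with standard deviation at least $\theta$. It lies in $[-\theta/2,\theta/2]$ with probability at most $(2\pi)^{-1/2}$. The two probabilities sum to less than $3/5$.
\end{proof}

\subsection{Estimating the Background}
\begin{proposition}\label{bg}
Assume \eqref{incoh}. Fix $v$ in the range of $B$ and $x$ with $\sigma_{2N}(x)\le2\nu$. Draw $R$ independent sets $I$ of $r$ pixels, each with probability $(\det B_I)^2$, where $B_I$ is the submatrix of rows in $I$. From these entries of $x+v$ and from $\nu$, one can compute in polynomial time a vector $\hat v$ with $\|\hat v-v\|\le19\sqrt r\,\nu$, except with probability $e^{-cR}$.
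\end{proposition}
\begin{proof}
By the Cauchy--Binet formula, the probabilities sum to one and $\Pr(i\in I)=\|B_i\|^2$. This distribution can be sampled in polynomial time \cite{hkpv}. By \eqref{incoh}, $I$ misses the $2N$ largest entries of $x$ with probability at least $9/10$. Let $g$ be the rest of $x$. On this event, the estimate $BB_I^{-1}(x+v)|_I$ has error $\|B_I^{-1}g|_I\|$.

Let $B^{(i)}$ be $B$ with column $i$ replaced by $g$. Cramer's rule, Cauchy--Binet and Hadamard's inequality give
\[
\E\|B_I^{-1}g|_I\|^2\le\sum_{i=1}^r\det\big(B^{(i)\mathrm T}B^{(i)}\big)\le4r\nu^2.
\]
Each estimate therefore has error at most $\varepsilon=\sqrt{40r}\,\nu$ with probability at least $4/5$. By Hoeffding's inequality, a strict majority do so except with probability $e^{-cR}$. Output an estimate that is within $2\varepsilon$ of a strict majority of the estimates, or any estimate if there is none. On the stated event, the output has error at most $3\varepsilon\le19\sqrt r\,\nu$.
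\end{proof}

\begin{thebibliography}{99}
\bibitem{rpca} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol. 58, no. 3, 2011.
\bibitem{corpca} H. V. Luong, N. Deligiannis, J. Seiler, S. Forchhammer, and A. Kaup, ``Incorporating prior information in compressive online robust principal component analysis,'' arXiv:1701.06852, 2017.
\bibitem{modcs} N. Vaswani and W. Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 9, 2010.
\bibitem{mota} J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, ``Compressed sensing with side information: Geometrical interpretation and performance bounds,'' arXiv:1410.2724, 2014.
\bibitem{ramsi} H. V. Luong, J. Seiler, A. Kaup, S. Forchhammer, and N. Deligiannis, ``Measurement bounds for sparse signal reconstruction with multiple side information,'' arXiv:1605.03234, 2016.
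\bibitem{review} N. Vaswani and J. Zhan, ``Recursive recovery of sparse signal sequences from compressive measurements: A review,'' arXiv:1602.04518, 2016.
\bibitem{zhan} J. Zhan and N. Vaswani, ``Time invariant error bounds for modified-CS based sparse signal sequence recovery,'' arXiv:1305.0842, 2013.
\bibitem{motarate} J. F. C. Mota, N. Deligiannis, A. C. Sankaranarayanan, V. Cevher, and M. R. D. Rodrigues, ``Adaptive-rate sparse signal reconstruction with application in compressive background subtraction,'' arXiv:1503.03231, 2015.
\bibitem{warnell} G. Warnell, S. Bhattacharya, R. Chellappa, and T. Ba\c{s}ar, ``Adaptive-rate compressive sensing using side information,'' arXiv:1401.0583, 2014.
\bibitem{ss} L. J. Schulman and P. Srivastava, ``Online codes for analog signals,'' arXiv:1707.05199, 2017.
\bibitem{dcs} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403, 2009.
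\bibitem{alon} N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir, ``Tell me who I am: An interactive recommendation system,'' in \emph{Proc. SPAA}, 2006.
\bibitem{iw} P. Indyk and D. Woodruff, ``Optimal approximations of the frequency moments of data streams,'' in \emph{Proc. STOC}, 2005.
\bibitem{fis} G. Frahling, P. Indyk, and C. Sohler, ``Sampling in dynamic data streams and applications,'' in \emph{Proc. SoCG}, 2005.
\bibitem{knp} M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. P. Woodruff, and M. Yahyazadeh, ``Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams,'' in \emph{Proc. FOCS}, 2017.
\bibitem{ns} V. Nakos and Z. Song, ``Stronger $\ell_2/\ell_2$ compressed sensing; without iterating,'' in \emph{Proc. STOC}, 2019.
\bibitem{dw} M. Derezi\'nski and M. K. Warmuth, ``Unbiased estimates for linear regression via volume sampling,'' in \emph{Proc. NeurIPS}, 2017.
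\bibitem{pw} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.
\bibitem{woj} P. Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol. 10, 2010.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{hkpv} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, ``Determinantal processes and independence,'' \emph{Probab. Surveys}, vol. 3, 2006.
\end{thebibliography}
\end{document}
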